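# Correlated beliefs and the limits of noisy best response in repeated games

Claude

*Autonomous unpublished manuscript*

**Abstract** Kim (2007) showed that a grain of truth need not lead Bayesian players to Nash equilibrium when beliefs about opponents are correlated. This paper determines how far noise can repair the failure. The discount factor $\delta$ is fixed, and players randomize by a symmetric rule that depends on the date and on the subjective losses of their actions. No such rule guarantees convergence at all dates. The best rate that one can guarantee for the average distance from equilibrium over $T$ periods is $\exp(-\sqrt{2\ln(1/\delta)\ln T})$, up to a factor of order $\ln T$. For polynomially vanishing trembles and logarithmically cooled logit choice, the worst-case distance that persists is found exactly. The lower bounds use two indifferent opponents and hold with probability arbitrarily close to one.

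**Keywords** Repeated game, Bayesian learning, correlated beliefs, experimentation, rate of convergence.

**JEL Classification** C72, C73, D83

## 1 Introduction

A Bayesian player in a repeated game learns the consequences of what he does, but not of what he might have done. Kalai and Lehrer (1993, hereafter KL) show that this is enough for play to approach Nash equilibrium, if beliefs contain a grain of truth and treat the opponents as independent. Kim (2007) shows that independence matters. In his example, a player accepts less than his minmax payoff forever because he fears a correlated punishment. Kim restores convergence by assuming that learning takes place along every path in the support of play. He points out that this is a strong assumption, and that it concerns the learning process rather than the prior.

Kim also observes that a single experiment would remove the error in his example. This suggests a natural improvement of his theorem: assume only a grain of truth, and let players occasionally take actions that they consider suboptimal. This paper finds the limits of that improvement. I consider all rules that treat actions symmetrically and choose their probabilities from the date and their subjective payoff losses. Examples are exact optimization, trembles and logit choice, with arbitrary schedules of noise. As in Kim's example, players with constant payoffs may use any strategy.

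The first result is a lower bound. Put
$$r(T):=\exp\left(-\sqrt{2\ln(1/\delta)\ln T}\right),$$
which vanishes more slowly than any power of $T$. For each $\delta$ there is a three-player game in which every rule can be defeated, with probability close to one, by suitable opponents and a suitable belief. One choice makes play depart from Nash equilibrium infinitely often. Another keeps the average distance from equilibrium above a multiple of $r(T)/\ln T$. The belief may put probability 0.99 on the truth, and the correlation that it entertains is one bit, used in one period.

The second result is that one rule brings the average distance down to $O(r(T))$, for all beliefs with a grain of truth. It chooses a costly action with probability inversely proportional to its loss, and one constant in it depends on the size of the game. Thus the exponent in $r$ is exact.

The third result concerns the familiar rules. Let $\Delta$ be the largest difference between a player's independent and correlated minmax payoffs. Disregard sets of dates of density zero. With trembles of probability $t^{-\alpha}$, the worst-case long-run distance from Nash play is exactly $\delta^{\lfloor1/\alpha\rfloor+1}\Delta$. With logit precision $\beta\ln t$, it is exactly $\max\{0,\delta\Delta-1/\beta\}$. Under both rules a given mistake becomes polynomially rare, yet only logit choice can eliminate the failure.

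That experimentation is needed to learn off-path play goes back to Fudenberg and Kreps (1988, 1995). Fudenberg and Levine (1993, 2006) study correlated off-path beliefs and false beliefs that survive two steps off the path. Fudenberg and He (2026) obtain Nash equilibrium with correlated priors in a steady-state model, under a density condition, as agents become patient and long-lived. Here patience is fixed, opponents need not be stationary, and priors are restricted only by a grain of truth.

The closest quantitative work is in reinforcement learning. Dann et al. (2022) bound the performance of $\epsilon$-greedy and softmax exploration in episodic problems by a change of measure, and give a lower bound for $\epsilon$-greedy. The change of measure in Section 4 is of the same kind. My example uses the "combination lock" idea of that literature; Lattimore and Hutter (2011) use locks to separate convergence at all dates from convergence on average. Weighting by inverse losses is due to Abe and Long (1999). Critical constants for logarithmic cooling are familiar from simulated annealing (Hajek, 1988). To my knowledge, the optimal rate over all loss-based rules and the exact residual distances are new.

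Section 2 sets up the model. Section 3 gives the example, and Section 4 the matching convergence result. Section 5 treats trembles and logit choice.

## 2 The model and earlier convergence results

A finite game is played at dates $t=1,2,\dots$ with perfect monitoring and discount factor $\delta\in(0,1)$. The notation is as follows.

| Symbol | Meaning |
|---|---|
| $S_i,\ x_i$ | Actions and stage payoff of player $i$ |
| $R$ | $\max_i(\max x_i-\min x_i)$, assumed positive |
| $h_t$ | History at the start of date $t$ |
| $f,\ f_h$ | Actual profile of behavior strategies, and its continuation after $h$ |
| $m(f)$ | Distribution of infinite play paths under $f$ |
| $u_i(f)$ | Expected discounted payoff, normalized by $1-\delta$ |
| $v_i,\ v_i^c$ | Minmax payoffs against independent and against correlated opponents |
| $\Delta$ | $\max_i(v_i-v_i^c)$ |

Write $\|\cdot\|$ for total variation distance, the largest difference in the probability of an event. I use two measures of distance from equilibrium:
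$$e(f):=\max_i\sup_\tau\,[u_i(\tau,f_{-i})-u_i(f)],\qquad d(f):=\inf_g\,\{e(g)+R\|m(f)-m(g)\|\}.$$
The first is small when $f$ is an approximate Nash equilibrium. The second is small when $f$ plays approximately like one. Myopic best replies secure $v_i$ against any $g_{-i}$, so
$$v_i-u_i(f)\le d(f)\le e(f).\tag{1}$$

Player $i$'s belief is a probability $\pi_i$ over the opponents' strategy profiles. It has a *grain of truth* if $\pi_i(\{f_{-i}\})>0$. If beliefs are product measures with a grain of truth and players optimize, KL's theorem implies $d(f_{h_t})\to0$ almost surely. Kim's Theorem 3 allows correlation and concludes, under his learning assumption, that every pointwise limit point of $f_{h_t}$ is a Nash equilibrium. Since $e$ is continuous on the compact space of profiles, this says $e(f_{h_t})\to0$.

Let $p_i(h)$ be player $i$'s Bayesian forecast of the opponents' next actions, defined arbitrarily where Bayes' rule does not apply. His subjective values are the unique bounded solution of
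$$Q_i(h,a)=\sum_{s_{-i}}p_i(h)(s_{-i})\big[(1-\delta)x_i(a,s_{-i})+\delta V_i(h,a,s_{-i})\big],\qquad V_i(h)=\max_aQ_i(h,a).$$
The *loss* of action $a$ is $\ell_i(h,a):=V_i(h)-Q_i(h,a)$. It already takes account of the value of the information that $a$ generates.

DEFINITION 1. *A noise rule $\sigma=(\sigma_t)$ assigns to each date and each vector of losses a mixed action, in such a way that permuting the losses permutes the probabilities. Player $i$ follows $\sigma$ if $f_i(h_t)=\sigma_t(\ell_i(h_t,\cdot))$ at every history.*

No continuity or monotonicity is required, either in the losses or in the date.

DEFINITION 2. *A $\sigma$-process in a game is a profile $f$, together with beliefs having a grain of truth, such that every player whose stage payoff is not constant follows $\sigma$.*

Probability statements refer to $m(f)$ unless otherwise indicated. Finally, put $\kappa(t):=\sqrt{2\ln t/\ln(1/\delta)}$, so that
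$$\delta^{\kappa(t)}=r(t),\qquad \delta^{\kappa(t)^2/2}=1/t.\tag{2}$$

## 3 Slow convergence: An example

Fix $\delta$ and a number $\Delta>0$. In the game $G$, player 1 chooses two bits $(y_1,b)$, player 2 chooses a bit $y_2$, and player 3 chooses two bits $(y_3,z)$. Players 1 and 2 have constant payoffs, and
$$x_3=\Delta-4\Delta\cdot\mathbf 1\{y_1=y_2\ne y_3\}-\frac{\Delta}{1-\delta}\,bz.$$
Apart from the last term, this is the standard game in which correlation lowers the minmax. Say that player 3 *pays* if $z=1$ and *refuses* if $z=0$.

Under independence, the probabilities of $y_1=y_2=0$ and $y_1=y_2=1$ have product at most $1/16$. One of them is therefore at most $1/4$, and fair coins make both equal to $1/4$. Hence $v_3=0$. With correlation the smaller probability can be $1/2$ but no more, so $v_3^c=-\Delta$. The parameter $\Delta$ thus has the meaning given in Section 2.

THEOREM 1. *Let $\sigma$ be any noise rule and let $\eta\in(0,1)$. For each statement below, there is a $\sigma$-process in $G$ in which it holds with probability at least $1-\eta$:*

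*(i) $\limsup_t d(f_{h_t})>0$;*

*(ii) for a constant $C_1>0$ and all large $T$,*
$$\frac1T\sum_{t\le T}d(f_{h_t})\ge C_1\frac{r(T)}{\ln T}.$$

*In both processes, player 3's belief has at most three points in its support and gives probability at least $1-\eta$ to the truth.*

The processes come from a common construction. A *scheme* consists of countably many ordinary states, one of which is initial, and an absorbing state called the *trap*. Each ordinary state $\omega$ has a *fee* $c(\omega)\in[0,\Delta]$. It has an ordinary successor $\omega^+$, reached if player 3 pays, and a successor $\omega^-$, possibly the trap, reached if he refuses. The fee in the trap is zero.

The opponents' actual strategies choose $y_1$ and $y_2$ by independent fair coins at every history. Independently, player 1 sets $b=1$ with probability $c(\omega)/\Delta$. Players 1 and 2 have correct beliefs.

Player 3 gives probability $\mu$ to the actual strategies. He divides the rest equally among profiles indexed by $w\in\{0,1\}^M$. As in Kim's example, profile $w$ prescribes $y_1=y_2=w_j$ in the $j$-th period spent in the trap, for $j\le M$. In all other respects it agrees with the truth.

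Nothing is learned before the trap is reached. Conditional on the opponents using one of the profiles $w$, each new bit is uniform given the past, so player 3 earns $-\Delta$ for $M$ periods whatever he does. His value on entering the trap is therefore $-\Delta'$, where
$$\Delta':=(1-\mu)(1-\delta^M)\Delta.$$
At an ordinary state, his expected stage payoff multiplied by $1-\delta$ is $-c(\omega)z$. Suppose that $D$ is a bounded function with $D(\text{trap})=\Delta'$ and
$$D(\omega)=\min\{c(\omega)+\delta D(\omega^+),\ \delta D(\omega^-)\}\tag{3}$$
at ordinary states. By uniqueness for the Bellman equation, $V_3=-D$ at those states.

The loss vector is then a permutation of $(0,0,\ell,\ell)$, where $\ell$ is the absolute difference between the two terms in (3). For $\ell>0$, let $\nu_t(\ell)$ be the total probability that $\sigma_t$ gives to the two costly actions. By symmetry, this is the same whether the mistake is to pay or to refuse.

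Under the true distribution, player 3's expected payoff consists only of the fees he pays. Writing $c_t$ for the fee at date $t$, (1) gives
$$d(f_{h_t})\ge v_3-u_3(f_{h_t})=E\Big[\sum_{j\ge0}\delta^jc_{t+j}z_{t+j}\,\Big|\,h_t\Big].\tag{4}$$
The rule now faces a dilemma. If it often makes mistakes, it pays fees that nothing enforces. If it seldom does, it pays fees enforced by a threat that it never tests.

PROOF OF THEOREM 1: Take $M=1$ and $\mu=1-\eta$.

(i) Let $\ell=\delta\Delta'/2$. If $\liminf_t\nu_t(\ell)>0$, use one ordinary state with fee $\ell$, which is its own successor after both actions. Then $D=0$, paying has loss $\ell$, and (4) gives $d(f_{h_t})\ge\ell\nu_t(\ell)$.

Otherwise choose dates $t_1<t_2<\cdots$ with $\sum_n\nu_{t_n}(\ell)<\eta$. Use one ordinary state per date. At $t_n$ the fee is $(1-\delta^{t_{n+1}-t_n})\ell$, and refusal leads to the trap. At other dates the fee is zero, and both actions lead to the next date's state.

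Equation (3) is solved by $D=\delta^{t_n-t}\ell$ at date $t$, where $t_n$ is the first selected date not before $t$. Refusal at $t_n$ has loss $\delta\Delta'-\ell=\ell$. With probability at least $1-\eta$ the trap is never reached, and then $d(f_{h_{t_n}})\ge(1-\eta)(1-\delta)\ell$ for every $n$.

(ii) Until a large date $t_1$, fees are zero and the state only counts time. Divide the remaining dates into consecutive blocks, where a block beginning at $t$ has length $k=\lceil\kappa(t)\rceil+1$. For that block put
$$\ell_j:=\frac{\delta^{k-j}\Delta'}{2k},\qquad 0\le j<k.$$
Call the block *quiet* if $\nu_{t+j}(\ell_j)\le\delta^j/2$ for all $j$, and *noisy* otherwise. This classification does not depend on play.

Attach a number $B$ to each block, and write $B'$ for that of the next block. Set $B=\delta^k\Delta'/2$ for a quiet block and $B=\delta^kB'$ for a noisy one, with $B=0$ if no quiet block remains. Then $0\le B\le\delta\Delta'/2$ for every block. I now define the scheme and a solution of (3) that equals $B$ at the start of each block. Before $t_1$, extend $D$ by discounting.

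*Noisy blocks.* There is one state at date $t+j$. Its fee is $\ell_j$, and its successor does not depend on the action. Put $D=\delta^{k-j}B'$. Then (3) holds, and paying has loss $\ell_j$. By (4), for some $j$,
$$d(f_{h_{t+j}})\ge\ell_j\nu_{t+j}(\ell_j)>\ell_0/2.$$

*Quiet blocks.* The state at date $t+j$ is *armed* if player 3 has refused at all earlier dates of the block, and *idle* otherwise. In particular, the first state is armed. If he refuses at all $k$ dates, he enters the trap. Otherwise he proceeds to the next block.

An idle state at date $t+j$ has fee zero and $D=\delta^{k-j}B'$. The armed state has
$$D=D_j:=\delta^{k-j}\Delta'\,\frac{k+j}{2k}\qquad\text{and fee}\qquad D_j-\delta^{k-j}B'\in[0,\Delta].$$
The formula gives $D_0=B$, $D_k=\Delta'$ and $\delta D_{j+1}-D_j=\ell_j$. So (3) holds, and refusing at the armed state has loss $\ell_j$.

The first fee is at least $(1-\delta)\delta^k\Delta'/2\ge(1-\delta)\ell_0$, and it is paid with probability at least $1/2$. Hence $d(f_{h_t})\ge(1-\delta)\ell_0/2$. By (2), the probability of entering the trap from this block is at most
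$$\prod_{j<k}\delta^j=\delta^{k(k-1)/2}\le\delta^{(\kappa(t)^2+\kappa(t))/2}=\frac{\sqrt{r(t)}}{t}.$$
This is summable in $t$, as the substitution $u=\ln t$ shows. For large $t_1$, the trap is therefore avoided forever with probability at least $1-\eta$.

Suppose that it is avoided, and let $\bar k=\lceil\kappa(T)\rceil+1$. For large $T$, at least $T/(2\bar k)$ blocks end by date $T$. Each contains a date at which $d\ge(1-\delta)\delta^{\bar k}\Delta'/(4\bar k)$. Thus
$$\frac1T\sum_{t\le T}d(f_{h_t})\ge\frac{(1-\delta)\Delta'\delta^{\bar k}}{8\bar k^2}.$$
Since $\delta^{\bar k}\ge\delta^2r(T)$ and $\bar k^2=O(\ln T)$, the claim follows. ▮

Part (i) shows that no noise rule yields the conclusion of Kim's theorem from a grain of truth alone. Part (ii) limits what can be recovered by averaging.

## 4 A matching convergence result

The *inverse-loss rule* with constant $K$ chooses action $a$ at date $t$ with probability proportional to
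$$\min\{1,\ Kr(t)/\ell(a)\},$$
where the weight is 1 if $\ell(a)=0$. Let $A:=\max_i|S_i|$.

THEOREM 2. *There is a $K_0$, depending only on $\delta$, $R$ and $A$, with the following property. If $\sigma$ is the inverse-loss rule with $K\ge K_0$, then in every $\sigma$-process, almost surely,*
$$\frac1T\sum_{t\le T}e(f_{h_t})=O(r(T)).$$
*The implied constant may depend on the process and the path. In particular, almost surely there is a set of dates of density one along which every limit point of $f_{h_t}$ is a Nash equilibrium.*

By (1), Theorems 1 and 2 determine the optimal rate for both $d$ and $e$, up to a factor of order $\ln T$.

Two standard lemmas are needed. Fix a player $i$ and drop his index from $p$, $V$ and $\ell$. Let $q(h)$ be the true distribution of his opponents' next actions, and put
$$\zeta(h):=R\|p(h)-q(h)\|,\qquad Z(h_t):=\frac1{1-\delta}E\Big[\sum_{j\ge0}\delta^j\zeta(h_{t+j})^2\,\Big|\,h_t\Big].$$
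The first lemma is the entropy form of merging, as in Gossner (2011).

LEMMA 1. *Under a grain of truth, $\sum_tZ(h_t)<\infty$ almost surely.*

PROOF: Let $\mu=\pi_i(\{f_{-i}\})$. The distribution of play generated by $f_i$ and $\pi_i$ is at least $\mu\,m(f)$. On any finite horizon, the relative entropy of $m(f)$ with respect to it is therefore at most $\ln(1/\mu)$. The chain rule and Pinsker's inequality give $E\sum_t\zeta(h_t)^2\le(R^2/2)\ln(1/\mu)$. Hence $E\sum_tZ(h_t)<\infty$. ▮

Now start from a history $h$. Let $E_\tau$ denote expectation when $i$ uses the continuation strategy $\tau$ and his opponents use their actual strategies. Write $h^j$ for the history $j$ periods later, and $a^j$, $x^j$, $\ell^j$ for his action, stage payoff and loss at $h^j$.

LEMMA 2. *For every bounded stopping time $N$,*
$$\Big|E_\tau\Big[\sum_{j<N}\delta^j\big((1-\delta)x^j+\ell^j\big)+\delta^NV(h^N)\Big]-V(h)\Big|\le E_\tau\sum_{j<N}\delta^j\zeta(h^j).$$
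*If $\prod_{j<n}f_i(h^j)(a^j)\ge\theta>0$ whenever $n<N$, the right side is at most $\sqrt{Z(h)/\theta}$. If $\tau$ is the actual continuation strategy, it is at most $\sqrt{Z(h)}$.*

PROOF: By definition, $V(h^j)-\ell^j$ is the expectation under $p(h^j)$ of $(1-\delta)x^j+\delta V(h^{j+1})$, given $a^j$. This variable ranges over an interval of length at most $R$. Replacing $p(h^j)$ by $q(h^j)$ thus changes its expectation by at most $\zeta(h^j)$. Multiplying by $\delta^j\mathbf 1\{j<N\}$, taking expectations and summing gives the first claim.

By Cauchy–Schwarz, the square of the right side is at most $(1-\delta)^{-1}E_\tau\sum_{j<N}\delta^j\zeta(h^j)^2$. For the actual strategy this is at most $Z(h)$. Under the condition on $\theta$, each history preceding $N$ is at most $1/\theta$ times as likely under $\tau$ as under the actual strategy, which gives $Z(h)/\theta$. ▮

Suppose that the expected loss of $i$'s mixed action is at most $\bar\ell_t$ at all histories from date $t$ on. Applying Lemma 2 to his actual strategy and letting $N\to\infty$ gives
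$$u_i(f_{h_t})\ge V(h_t)-\frac{\bar\ell_t}{1-\delta}-\sqrt{Z(h_t)}.\tag{5}$$

This inequality shows the role of correlation in Theorem 1. With a product belief, $V\ge v_i$ along the play. The average shortfall of an exact optimizer below his minmax is then $O(T^{-1/2})$, by Lemma 1 and Cauchy–Schwarz. With one suspected bit of correlation, the proof of Theorem 1 makes the same shortfall at least of order $r(T)/\ln T$, whatever the rule.

The idea behind Theorem 2 is that a deviation need only be followed while it can still recover its accumulated losses. Until then its early steps must have been very cheap, and the inverse-loss rule tries cheap actions often.

PROOF OF THEOREM 2: Choose an integer $s\ge3$ with $\delta^{s-3}\le1/A$, and set $K_0=2R\delta^{-s}$. Fix a player who follows the rule. His weights sum to a number in $[1,A]$. Each action therefore has probability at least $1/A$ times its weight, and (5) holds with $\bar\ell_t=AKr(t)$.

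Let $t$ be large and put $L=\lceil\kappa(t)\rceil-s\ge1$. Then $\delta^L\le\delta^{-s}r(t)$. Since $r(t+L)/r(t)\to1$, we may assume that $Kr(t+j)\ge R\delta^L$ for all $j\le L$.

Take any deviation $\tau$ from $h_t$, and let $N$ be the first $n\ge0$ with
$$R\delta^n-\sum_{j<n}\delta^j\ell^j\le R\delta^L.$$
Clearly $N\le L$. If $n<N$, then $\ell^j\le R\delta^{n-j}$ for each $j<n$. Consequently
$$\prod_{j<n}f_i(h^j)(a^j)\ge\prod_{j<n}\frac{\delta^{L-n+j}}A\ge A^{-L}\delta^{L^2/2}=:\theta.$$
Since $\kappa(t)\ge L+s-1$, (2) yields
$$t\theta=A^{-L}\delta^{(L^2-\kappa(t)^2)/2}\ge\big(A\delta^{s-1}\big)^{-L}\ge\delta^{-2L}.$$

The deviator's continuation payoff at $h^N$ is at most $V(h^N)+R$. By Lemma 2 and the definition of $N$, his payoff from $\tau$ is at most
$$V(h_t)+R\delta^L+\delta^L\sqrt{tZ(h_t)}.$$
Subtract (5), and note that $\sqrt t\,r(t)\to\infty$. For a constant $C$ and all large $t$, his gain from any deviation is at most
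$$Cr(t)\big(1+\sqrt{tZ(h_t)}\big).$$

The function $\sqrt t\,r(t)$ is eventually increasing. Hence $\sum_{t\le T}r(t)=O(Tr(T))$ and $\sum_{t\le T}tr(t)^2=O(T^2r(T)^2)$. By Cauchy–Schwarz and Lemma 1, his gains up to date $T$ sum to $O(Tr(T))$ almost surely. Players with constant payoffs gain nothing, so summing over players proves the bound.

The last statement follows from the continuity of $e$, because a nonnegative sequence with vanishing averages tends to zero along a set of density one. ▮

## 5 Trembles and logit choice: The exact residual

Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing, zero at zero, and positive elsewhere. Say that $\sigma$ has *resistance* $\varphi$ if, for each number of actions, there is a $C\ge1$ such that
$$C^{-1}t^{-\varphi(\ell(a))}\le\sigma_t(\ell)(a)\le Ct^{-\varphi(\ell(a))}$$
for all dates, loss vectors and actions. Define
$$\Gamma:=\max\Big\{0,\ \sup\Big\{\delta^k\Delta-\sum_{j<k}\delta^j\ell_j\ :\ k\ge1,\ \ell_j\ge0,\ \sum_{j<k}\varphi(\ell_j)>1\Big\}\Big\}.$$
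The constraint describes a run of mistakes whose probability is summable over starting dates. The objective is the force of a correlated threat placed at the end of the run, less the part spent on making the mistakes costly.

THEOREM 3. *Let $\sigma$ have resistance $\varphi$.*

*(i) In every game and every $\sigma$-process, almost surely, for each $\gamma>\Gamma$ the dates with $d(f_{h_t})>\gamma$ have density zero.*

*(ii) For every $\Delta>0$ and $\eta\in(0,1)$, there is a $\sigma$-process in $G$ with finitely supported beliefs in which $\liminf_td(f_{h_t})\ge\Gamma-\eta$ with probability at least $1-\eta$.*

PROOF: (i) Fix $\eta\in(0,R)$. Choose $L$ with $R\delta^L\le\eta$, and put $\rho=\eta/(RL\sum_i|S_i|)$. Call an action *rare* at a history if $f$ gives it probability less than $\rho$ there.

Given $h=h_t$, define a profile $g$ as follows. It follows $f_h$ unless a rare action occurs in the first $L$ periods. After the first such period, select the lowest-indexed player who took a rare action in it. His opponents minmax him independently forever, and he plays any fixed action. Then
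$$R\|m(g)-m(f_h)\|\le\eta.\tag{6}$$

Fix a player $i$ who follows $\sigma$, and a deviation $\tau$. Define $g'_{-i}$ like $g_{-i}$, except that only $i$'s rare actions start a punishment. The plays of $\tau$ against these two profiles can be coupled to agree unless an opponent, still following $f_h$, takes a rare action in the first $L$ periods. Thus
$$u_i(\tau,g_{-i})\le u_i(\tau,g'_{-i})+\eta.\tag{7}$$

Let $J$ be the number of periods up to and including $i$'s first rare action, with $J=\infty$ if he takes none in the first $L$ periods. Let $\tau'$ follow $\tau$ for $J$ periods and then play myopic best replies to the actual strategies $f_{-i}$. Let $N$ be the first $n$ such that either $n=L$, or $n\ge J$ and
$$\delta^n\Delta-\sum_{j<n}\delta^j\ell^j\le\Gamma+\eta.\tag{8}$$
Since $\Delta\le R$, (8) holds at $n=N$ in both cases.

The profiles $(\tau,g'_{-i})$ and $(\tau',f_{-i})$ generate the same play from $h$ for $\min\{J,L\}$ periods. If $J\le L$, the first then gives $i$ a continuation payoff of at most $v_i$, while the second gives him at least $v_i$ in conditional expectation in every period. If $J=\infty$, his continuation payoff after $L$ periods is at most $v_i+R$. Therefore
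$$u_i(\tau,g'_{-i})\le E_{\tau'}\Big[(1-\delta)\sum_{j<N}\delta^jx^j+\delta^Nv_i\Big]+\eta.\tag{9}$$

To apply Lemma 2, take $n<N$. If $n<J$, none of $i$'s first $n$ actions is rare, so the product of their probabilities under $f_i$ is at least $\rho^L$. If $n\ge J$, then (8) fails, and the definition of $\Gamma$ forces $\sum_{j<n}\varphi(\ell^j)\le1$. The product is then at least $C^{-L}/(t+L)$. So we may take $1/\theta=C't$, with $C'$ independent of $t$, $h$ and $\tau$.

Myopic replies to the forecasts show that $V\ge v_i^c\ge v_i-\Delta$ everywhere. Combining this with (7), (8), (9) and Lemma 2 gives
$$u_i(\tau,g_{-i})\le V(h)+\Gamma+3\eta+\sqrt{C'tZ(h)}.$$

For every $\epsilon>0$, the expected loss at date $t$ is at most $\epsilon+RACt^{-\varphi(\epsilon)}$. Thus (5) holds with $\bar\ell_t\to0$, and by (6),
$$u_i(g)\ge V(h)-\eta-o(1)-\sqrt{Z(h)}.$$
The last two inequalities bound $e(g)$. Using (6) once more, and restoring the player index on $Z$,
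$$d(f_{h_t})\le\Gamma+5\eta+o(1)+C''\sum_i\sqrt{tZ_i(h_t)}.$$
By Lemma 1 and Kronecker's lemma, $T^{-1}\sum_{t\le T}tZ_i(h_t)\to0$ almost surely. The last term therefore exceeds any positive constant only on a set of density zero. Taking $5\eta<\gamma-\Gamma$ proves (i).

(ii) We may assume $\Gamma>0$. Choose $\ell_0,\dots,\ell_{k-1}$ with $\sum_j\varphi(\ell_j)>1$ and $\delta^k\Delta-\sum_j\delta^j\ell_j>\max\{0,\Gamma-\eta\}$. In the construction of Section 3, take $\mu$ small and $M$ large, so that the last inequality also holds with $\Delta'$.

Put $D_k=\Delta'$ and $D_j=\delta D_{j+1}-\ell_j$. Then
$$\max\{0,\Gamma-\eta\}<D_0<D_1<\dots<D_k.$$
Deleting a step with $\ell_j=0$ only raises $D_0$, so assume that all $\ell_j>0$.

Use a scheme with no fees before a large date $t_1$, at which it enters state $0$. The ordinary states from then on are $0,\dots,k-1$, and state $k$ is the trap. In state $j$, paying leads to $0$ and refusing leads to $j+1$. The fee is $D_j-\delta D_0$, which lies in $[(1-\delta)D_0,\Delta]$. The numbers $D_j$ solve (3), and refusal in state $j$ has loss $\ell_j$.

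Reaching the trap takes $k$ consecutive refusals starting from state $0$. Its probability is at most
$$\sum_{t\ge t_1}(2C)^k\,t^{-\sum_j\varphi(\ell_j)},$$
which is less than $\eta$ for large $t_1$. For fixed $L$, the probability of paying in each of the next $L$ periods tends to one as $t\to\infty$, uniformly over the ordinary states. On paths that avoid the trap, (4) therefore gives $\liminf_td(f_{h_t})\ge(1-\delta^L)D_0$. Let $L\to\infty$. ▮

COROLLARY. *(i) Suppose that players choose uniformly with probability $t^{-\alpha}$, where $\alpha>0$, and otherwise choose uniformly among optimal actions. Then $\Gamma=\delta^{\lfloor1/\alpha\rfloor+1}\Delta$.*

*(ii) Suppose that players choose $a$ with probability proportional to $\exp(\beta Q_i(h_t,a)\ln t)$, where $\beta>0$. Then $\Gamma=\max\{0,\delta\Delta-1/\beta\}$.*

PROOF: In (i) the resistance is $\alpha\mathbf 1\{\ell>0\}$. The constraint requires at least $\lfloor1/\alpha\rfloor+1$ positive losses, and these may be arbitrarily small.

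In (ii) the resistance is $\beta\ell$, so the constraint is $\sum_j\ell_j>1/\beta$. The objective is at most $\delta^{k-1}(\delta\Delta-\sum_j\ell_j)$, and $k=1$ approaches $\delta\Delta-1/\beta$. ▮

## 6 Concluding remark

Under a grain of truth alone, suitable noise recovers the conclusion of Kim's theorem along a set of dates of density one. Within the class of noise rules, the exceptional dates cannot be removed, and the rate $r(T)$ cannot be improved by more than a factor of order $\ln T$. Closing that last factor remains open.

The lower bounds are worst-case statements, in which the opponents and the belief are chosen with knowledge of the rule. They do not cover a player who commits to experiments lasting several periods, or who inspects his belief in order to direct them. In single-agent problems, directed experiments can achieve convergence at all dates (Cohen, Catt and Hutter, 2019). The results here show what is lost when experiments respond only to their perceived cost.
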